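# On the Leading Constant of the Minimax Regret in Sparse Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse stochastic linear bandits, which Abbasi-Yadkori, Pál and Szepesvári introduced as an application of online-to-confidence-set conversions. The actions and the parameter lie in the unit ball of $\mathbb R^d$, the noise is standard Gaussian, and the parameter has at most $s$ nonzero coordinates, where $2\le s\le d$. The learner knows $s$ and the horizon $n$, and we let $n\to\infty$ with $d$ and $s$ fixed. If the decision sets may react to past actions and rewards, and $s$ divides $d$ or $d-1$, we show that the minimax expected regret is
$$(1+o(1))\,(s-1)\sqrt{\lfloor d/s\rfloor\, n\ln n}.$$
For all other $d$ we determine the leading constant within a factor of $1.1$. If the sequence of decision sets is instead fixed in advance, we give an algorithm with expected regret at most $(1+o(1))\,s\sqrt{n\ln n}$. Thus the leading term grows with the ambient dimension only when the decision sets are adaptive.

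## 1 Introduction

A reduction turns progress on one learning problem into progress on another, but it does not say where that progress must stop. The online-to-confidence-set conversion of Abbasi-Yadkori et al. (2012) is an example. Given an online linear predictor with regret $B_n$, it yields a linear bandit algorithm with regret of order $\sqrt{dnB_n\ln n}$, even when the decision sets are chosen adaptively. With the sparse predictor of Gerchinovitz (2011), the worst-case guarantee for $s$-sparse parameters is $\sqrt{dsn}$ times a polylogarithmic factor of order at least $\ln n$. In this paper we ask how far this guarantee can be improved, by any method, at long horizons.

The polynomial part of the answer is known. Abbasi-Yadkori et al. (2012) observed that $\sqrt{dn}$ is a lower bound, and Lattimore and Szepesvári (2020, Section 24.3) raised it to $\sqrt{dsn}$. The dense construction of Li et al. (2019), placed on $s$ coordinates, gives order $s\sqrt{n\ln n}$. In the other direction, $O(\sqrt{dsn\ln n})$ follows for large $n$ from exponential weights over a net of parameters (Bubeck et al., 2012), or from the randomized reduction of Foster et al. (2020). These results place the coefficient of $\sqrt{n\ln n}$ between the orders $s$ and $\sqrt{ds}$. They do not decide whether it depends on $d$ at all.

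Our first contribution is to compute this coefficient for adaptive decision sets. It equals $(s-1)\sqrt{\lfloor d/s\rfloor}$ when $s$ divides $d$ or $d-1$, and our bounds are within ten percent of each other in the remaining cases. The lower bound hides the support in one of about $d/s$ blocks. The adversary keeps the rewards almost identically distributed under all the blocks, and charges a price for each piece of information the learner gathers. The upper bound rests on a complementary observation. Actions that are close to optimal for all plausible sparse parameters are effectively confined to $d-\lceil d/s\rceil$ dimensions.

Our second contribution concerns oblivious decision sets, which may change over time but are fixed in advance. For these the coefficient is at most $s$, whatever the value of $d$. The known lower bound $\sqrt{dsn}$ still applies, but it is of lower order in $n$. Jin (2026) recently separated adaptive from oblivious decision sets in a different setting, with dense parameters and a limited number of actions per round.

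Several of our ingredients come from earlier work. An extra coordinate that cancels the current prediction appears in lower bounds for adaptive regression (Khamaru et al., 2021; Lattimore, 2023; Hu and Simchi-Levi, 2026). Hiding one hard instance among decoys is used for bandits with expert advice (Ito, 2024), and gaining a logarithm by passing through many scales is due to Li et al. (2019). Our algorithms use screening by confidence widths (Auer, 2002), leverage bonuses (Zimmert and Lattimore, 2022), and a bandit algorithm run over restarted learners (Cheung et al., 2019). To our knowledge, the pricing construction of Section 3, the dimension reduction of Section 4.3 and the resulting bounds for $s<d$ are new.

## 2 Minimax Regret with Adaptive Decision Sets

Fix integers $2\le s\le d$ and let
$$\Theta=\{\theta\in\mathbb R^d:\|\theta\|_2\le1,\ \|\theta\|_0\le s\}.$$
In round $t=1,\dots,n$ the learner receives a nonempty compact subset $D_t$ of the unit ball. It chooses $X_t\in D_t$, possibly at random, and observes $Y_t=\langle X_t,\theta_*\rangle+\eta_t$. Here $\theta_*\in\Theta$ is unknown. Unless stated otherwise, $\eta_t$ is standard Gaussian and independent of everything preceding it. The regret is
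$$R_n=\sum_{t=1}^n\Big(\max_{x\in D_t}\langle x,\theta_*\rangle-\langle X_t,\theta_*\rangle\Big).$$

The decision sets are *adaptive* if $D_t$ may depend on $\theta_*$ and on past actions and rewards. Let $\mathcal R_n(d,s)$ be the infimum, over learners that know $n,d,s$, of the supremum of $\mathbf E R_n$ over $\theta_*\in\Theta$ and adaptive decision sets.

Write $d=Ks+r$ with $0\le r<s$, and define
$$c_-=\sqrt{K(s-1)^2+(r-1)_+^2},\qquad c_+=\sqrt{(s-1)\big(d-\lceil d/s\rceil\big)}.$$
Throughout, $L=\ln n$ and $\|x\|_V=\sqrt{x^\top Vx}$. The notation $O(\cdot)$ hides constants depending only on $d$, and $\tilde O(\cdot)$ also hides powers of $L$.

**Theorem 1 (Lower Bound).** *Let $n\ge2$ and $H=d\ln n$. If $n\ge4H^7$, then*
$$\mathcal R_n(d,s)\ \ge\ c_-\sqrt n\,\Big(\sqrt{\ln(n/H^5)}-11\Big).$$
*The decision sets used depend only on past actions and rewards.*

**Theorem 2 (Upper Bound).** *There is an algorithm such that, for every $\theta_*\in\Theta$, all adaptive decision sets and all conditionally $1$-sub-Gaussian noise, as $n\to\infty$,*
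$$\mathbf E R_n\le c_+\sqrt{n\ln n}+O\big(\sqrt{n\ln\ln n}\big).$$

The proofs are in Sections 3 and 4. To compare the two constants, put $x=(r-1)_+/(s-1)\in[0,1)$. Then
$$\frac{c_+^2}{c_-^2}=\frac{K+x}{K+x^2}\le\frac{1+x}{1+x^2}\le\frac{1+\sqrt2}{2}<1.21,$$
and the ratio equals one when $r\in\{0,1\}$. This gives the following corollary.

**Corollary 3 (Leading Constant).** *If $s$ divides $d$ or $d-1$, then*
$$\lim_{n\to\infty}\frac{\mathcal R_n(d,s)}{\sqrt{n\ln n}}=(s-1)\sqrt{\lfloor d/s\rfloor}.$$
*For all $2\le s\le d$, the limit points of this ratio lie in $[c_-,\,1.1\,c_-]$.*

The case $d=s$ corresponds to a known support. So when $s$ divides $d$, not knowing the support costs exactly a factor $\sqrt{d/s}$ in the limit. The proof shows that the cost is the same even if the support is known to be one of $d/s$ disjoint blocks.

Theorem 1 is also uniform in the dimension. Under its assumption, $\ln(n/H^5)\ge\frac27\ln n$, and always $c_-\ge\sqrt{ds/8}$. Hence the regret is at least an absolute constant times $\sqrt{dsn\ln n}$ whenever $n$ exceeds both $4(d\ln n)^7$ and an absolute constant. No better online predictor or conversion can remove this last logarithm.

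## 3 Proof of Theorem 1

The assumption on $n$ implies $L\ge15$ and $H\ge30$. Define
$$N=\frac n{64H^3},\qquad \phi(y)=\sqrt{1+\ln(1+N/y)}\quad(y>0).$$
Then $1\le\phi(y)\le\sqrt L$ for $y\ge H^2$, and $\phi(y)<2$ for $y>N$. We apply $\phi$ to positive definite matrices through their eigenvalues. We need one simple proposition.

**Proposition 4 (Trace Inequality).** *For every positive definite $\Lambda$ and every vector $a$,*
$$\operatorname{tr}\phi(\Lambda)-\operatorname{tr}\phi(\Lambda+aa^\top)\le\tfrac12\,a^\top\Lambda^{-1}\phi(\Lambda)^{-1}a.$$

*Proof.* Let $\psi(y)=\ln(1+N/y)$. Then
$$\psi'(y)=-\frac{N}{y(y+N)},\qquad \psi''(y)=\frac{N(2y+N)}{y^2(y+N)^2}\ge\psi'(y)^2.$$
Therefore $\phi''=\psi''/(2\phi)-(\psi')^2/(4\phi^3)\ge0$ and $-\phi'(y)\le1/(2y\phi(y))$. Let $(e_i)$ be an orthonormal eigenbasis of $\Lambda$, with eigenvalues $y_i$. By Jensen's inequality and convexity,
$$e_i^\top\phi(\Lambda+aa^\top)e_i\ge\phi\big(y_i+\langle a,e_i\rangle^2\big)\ge\phi(y_i)-\frac{\langle a,e_i\rangle^2}{2y_i\phi(y_i)}.$$
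Summing over $i$ gives the claim. $\square$

*Proof of Theorem 1.* **The prior.** Take $K$ disjoint blocks of $s$ coordinates and, if $r\ge2$, one more block of $r$ coordinates. In block $k$, call one coordinate the *anchor* and the other $m_k$ coordinates *free*. Then $\sum_km_k^2=c_-^2$. Put $p_k=m_k^2/c_-^2$, so that
$$p_k\ge d^{-2},\qquad m_k/\sqrt{p_k}=c_-,\qquad \sum_k\sqrt{p_k}\,m_k=c_-.$$
Draw a block $I$ from $(p_k)$, and draw $z\sim\mathcal N(0,H^{-2}\mathrm{Id})$ in $\mathbb R^{m_I}$. Let $\theta_*$ equal $1/2$ at the anchor of block $I$, equal $z$ on its free coordinates, and vanish elsewhere. We enforce the norm constraint at the end. Write $\mathbf P$ for the resulting law and $\mathbf P_k$ for the law given $I=k$.

**The decision sets.** For each block the adversary maintains a vector $\mu_{k,t}$ and a matrix $\Lambda_{k,t}$, starting from $\mu_{k,1}=0$ and $\Lambda_{k,1}=H^2\mathrm{Id}$. Let $\tau_t=n-t+1$. The *price* of $a\in\mathbb R^{m_k}$ is
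$$\rho_{k,t}(a)=\tfrac12\sqrt{p_k\tau_t}\;a^\top\Lambda_{k,t}^{-1}\phi(\Lambda_{k,t})^{-1}a.$$
To form the action $x_{k,t}(a)$, start from zero, put $a$ on the free coordinates of block $k$, and put $-2\langle a,\mu_{k,t}\rangle$ at its anchor. Then subtract $2\rho_{k,t}(a)$ at the anchor of *every* block. Thus
$$\langle x_{k,t}(a),\theta_*\rangle=\mathbb 1\{I=k\}\,\langle a,z-\mu_{k,t}\rangle-\rho_{k,t}(a).\tag{1}$$

Let $D_t$ consist of all $x_{k,t}(a)$, over all $k$ and $a$, such that
$$a^\top\Lambda_{k,t}^{-1}a\le H^3/n\qquad\text{and}\qquad\|x_{k,t}(a)\|_2\le1.$$
This set is compact and contains $0$, and each nonzero element determines its pair $(k,a)$. If $X_t=x_{k,t}(a)$, write $\rho_t=\rho_{k,t}(a)$ and update
$$\Lambda_{k,t+1}=\Lambda_{k,t}+aa^\top,\qquad\mu_{k,t+1}=\mu_{k,t}+\Lambda_{k,t+1}^{-1}a\,(Y_t+\rho_t).$$
The other blocks are unchanged.

By (1), these are the Gaussian posterior updates. Under $\mathbf P_k$, given the history before round $t$ and the action $X_t$, we have $z\sim\mathcal N(\mu_{k,t},\Lambda_{k,t}^{-1})$. In particular,
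$$\mathbf E\langle X_t,\theta_*\rangle=-\mathbf E\rho_t.\tag{2}$$

**The block stays hidden.** Let $\mathbf P_0$ be the law of the history when each $Y_t$ is drawn from $\mathcal N(-\rho_t,1)$. Under $\mathbf P_k$, the conditional law of $Y_t$ given the past and $X_t$ is $\mathcal N(-\rho_t,1+v)$ for some $0\le v\le H^3/n$. Its relative entropy with respect to $\mathcal N(-\rho_t,1)$ is $\frac12(v-\ln(1+v))\le v^2/4$.

By the chain rule and Pinsker's inequality, the laws of the history under $\mathbf P_k$ and $\mathbf P_0$ are within $H^3/\sqrt{8n}$ in total variation. Since $\mathbf P$ is a mixture of the $\mathbf P_k$, as laws of the history they satisfy
$$\mathrm{TV}(\mathbf P_k,\mathbf P)\le H^3/\sqrt n.\tag{3}$$

**The best action.** Let $\Phi_{k,t}=\operatorname{tr}\phi(\Lambda_{k,t})\le m_k\sqrt L$. Work under $\mathbf P_k$ and condition on the history before round $t$. Suppose that $\tau_t\ge n/L$ and $\|\mu_{k,t}\|_2\le1$. Abbreviate $\Lambda=\Lambda_{k,t}$, and let $P$ project onto the eigenspaces of $\Lambda$ with eigenvalue at most $N$. The vector $\zeta=\Lambda^{1/2}(z-\mu_{k,t})$ is standard Gaussian. Consider
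$$a_*=(p_k\tau_t)^{-1/2}\,\phi(\Lambda)\Lambda^{1/2}P\zeta.$$

If $\|\zeta\|_2^2\le dL$, then
$$a_*^\top\Lambda^{-1}a_*\le\frac{L\|\zeta\|_2^2}{p_k\tau_t}\le\frac{H^3}n,\qquad \|a_*\|_2^2\le\frac{NH^3}n=\frac1{64},\qquad\rho_{k,t}(a_*)\le\frac{H^3}{2\sqrt n}.$$
It follows that $\|x_{k,t}(a_*)\|_2\le\frac38+H^3\sqrt{d/n}<1$, so this action belongs to $D_t$. By (1), its mean reward is
$$\frac{\zeta^\top P\phi(\Lambda)\zeta}{2\sqrt{p_k\tau_t}}.$$
If $\|\zeta\|_2^2>dL$, the action $0$ is still available.

For any unit vector $e$,
$$\mathbf E\big[\langle e,\zeta\rangle^2\,\mathbb 1\{\|\zeta\|_2^2>dL\}\big]\le\frac{\mathbf E\big[\langle e,\zeta\rangle^2\|\zeta\|_2^2\big]}{dL}=\frac{m_k+2}{dL}\le\frac2L.$$
Also $\operatorname{tr}(P\phi(\Lambda))\ge\Phi_{k,t}-2m_k$. So the conditional expectation of the best mean reward is at least
$$\frac{(1-2/L)\operatorname{tr}(P\phi(\Lambda))}{2\sqrt{p_k\tau_t}}\ge\frac{\Phi_{k,t}-3m_k}{2\sqrt{p_k\tau_t}}.$$
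Since $\mu_{k,t}$ is a conditional expectation of $z$, we have $\mathbf P_k(\|\mu_{k,t}\|_2>1)\le m_k/H^2\le1/L$. Hence, whenever $\tau_t\ge n/L$,
$$\mathbf E_k\max_{x\in D_t}\langle x,\theta_*\rangle\ge\frac{\mathbf E_k\Phi_{k,t}-4m_k}{2\sqrt{p_k\tau_t}}.\tag{4}$$

Now let $F_k=\sum_{t=1}^n\Phi_{k,t}/(2\sqrt{p_k\tau_t})$, which is a function of the history. From $\sum_{1\le\tau\le T}1/(2\sqrt\tau)\le\sqrt T$ we get $0\le F_k\le c_-\sqrt{nL}$. For the same reason, the rounds with $\tau_t<n/L$ contribute at most $c_-\sqrt n$ to $F_k$. Summing (4), and then using (3) with $H^3\sqrt L\le\sqrt n$, gives
$$\mathbf E_k\sum_{t=1}^n\max_{x\in D_t}\langle x,\theta_*\rangle\ge\mathbf E_kF_k-5c_-\sqrt n\ge\mathbf EF_k-6c_-\sqrt n.\tag{5}$$

**Telescoping.** Let $\Psi_t=\sum_k\sqrt{p_k}\,\Phi_{k,t}$. Averaging (5) over $k$ and using (2),
$$\mathbf ER_n\ge\mathbf E\sum_{t=1}^n\Big(\frac{\Psi_t}{2\sqrt{\tau_t}}+\rho_t\Big)-6c_-\sqrt n.$$
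Proposition 4 says that $\rho_t\ge\sqrt{\tau_t}(\Psi_t-\Psi_{t+1})$. Since $\sqrt\tau+1/(2\sqrt\tau)\ge\sqrt{\tau+1}$, the $t$-th summand is at least $\sqrt{\tau_t+1}\,\Psi_t-\sqrt{\tau_t}\,\Psi_{t+1}$. Whatever the learner does, the sum is therefore at least
$$\sqrt{n+1}\,\Psi_1-\Psi_{n+1}\ge c_-\sqrt n\,\big(\phi(H^2)-1\big).$$
Moreover, $\phi(H^2)^2\ge\ln(n/H^5)-4$, so $\phi(H^2)\ge\sqrt{\ln(n/H^5)}-2$. We obtain
$$\mathbf ER_n\ge c_-\sqrt n\,\Big(\sqrt{\ln(n/H^5)}-9\Big).$$

**The norm constraint.** We have $\theta_*\in\Theta$ whenever $\|z\|_2\le1/2$. A Chernoff bound gives $\mathbf P(\|z\|_2>1/2)\le2^{d/2}e^{-H^2/16}\le1/n$. Since $R_n\le2n\|\theta_*\|_2$ and $\mathbf E\|\theta_*\|_2^2\le1$, the Cauchy–Schwarz inequality shows that this event contributes at most $2\sqrt n\le2c_-\sqrt n$ to $\mathbf ER_n$. The remaining contribution is at most the learner's worst-case expected regret over $\Theta$. $\square$

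## 4 Proof of Theorem 2

The algorithm first uses a confidence ellipsoid to discard actions that are clearly bad. It then chooses among the remaining actions by two levels of exponential weights. From here on, $n$ is sufficiently large in terms of $d$, and ties are broken measurably.

### 4.1 Screening

The screening procedure has parameters $\theta_0\in\mathbb R^d$, $V_0\succ0$, $\ell\ge0$, $\delta\in(0,1)$ and a threshold $g>0$. It labels each round *wide* or *narrow*, and it uses data from wide rounds only. With sums running over the wide rounds before $t$, let
$$V_t=V_0+\sum_j X_jX_j^\top,\qquad\hat\theta_t=\theta_0+V_t^{-1}\sum_j X_j\big(Y_j-\langle X_j,\theta_0\rangle\big).$$
Put $\sqrt\beta=1+\sqrt{d(\ell+1)+2\ln(1/\delta)}$ and define
$$C_t=\{\theta:\|\theta-\hat\theta_t\|_{V_t}\le\sqrt\beta\},\qquad w_t(x)=\sqrt\beta\,\|x\|_{V_t^{-1}},$$
$$b_t=\max_{x\in D_t}\big(\langle x,\hat\theta_t\rangle-w_t(x)\big),\qquad D_t'=\{x\in D_t:\langle x,\hat\theta_t\rangle+w_t(x)\ge b_t\}.$$
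If $\max_{D_t'}w_t>g$, the round is wide and the procedure plays a maximizer of $w_t$ on $D'_t$. Otherwise the round is narrow, and another algorithm chooses an action from $D_t'$.

**Lemma 5 (Screening).** *Suppose that $\|\theta_*-\theta_0\|_{V_0}\le1$, that there are at most $n$ rounds, and that every offered action satisfies $\|x\|^2_{V_0^{-1}}\le e^\ell/n$. Then:*

1. *With probability at least $1-\delta$, $\theta_*\in C_t$ in every round.*
2. *For each $\theta\in C_t$, the set $D_t'$ contains the maximizers of $\langle\cdot,\theta\rangle$ on $D_t$, and $|\langle x,\theta\rangle-b_t|\le2w_t(x)$ for all $x\in D_t'$.*
3. *The wide rounds with $\theta_*\in C_t$ have total regret at most $2d(\ell+1)(2+4\beta/g)$.*

The proof is in Appendix A. We use the parameters
$$\theta_0=0,\quad V_0=\mathrm{Id},\quad\ell=L,\quad\delta=1/n,\quad g=L^2/\sqrt n.\tag{6}$$
With these, the wide rounds and the failure event contribute $O(\sqrt n)$ to the expected regret.

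### 4.2 Exponential Weights in Narrow Rounds

For a distribution $\nu$ and a function $F$, write $\nu(F)=\int F\,d\nu$. Apply the theorem of Kiefer and Wolfowitz (1960) to the vectors $(1,x)$. It gives a distribution $\pi_t$ on $D_t'$ such that $F(x)^2\le(d+1)\pi_t(F^2)$ for every affine $F$ and every $x\in D_t'$.

In a narrow round we draw $X_t$ from
$$q_t=(1-\gamma)\nu_t+\gamma\pi_t,\qquad\gamma=L^{-2},$$
where the distribution $\nu_t$ on $D_t'$ will be specified later. Let $\bar x_t$ be the mean of $q_t$ and put $f_t(x)=\langle x-\bar x_t,\theta_*\rangle$. When $\theta_*\in C_t$, the conditional expected regret of the round is $\max_{D_t'}f_t$, and $|f_t|\le4g$ on $D'_t$.

For a linear map $\Pi:\mathbb R^d\to\mathbb R^d$, let $Q$ be the covariance matrix of $\Pi X_t$ under $q_t$, with pseudoinverse $Q^+$. Define
$$k_t^\Pi(x,x')=\big(\Pi(x-\bar x_t)\big)^\top Q^+\,\Pi(x'-\bar x_t),\qquad h_t^\Pi(x)=k_t^\Pi(x,x).$$
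We have $q_t(h_t^\Pi)=\operatorname{rank}Q$ and $q_t(f_t)=0$. So, when $\theta_*\in C_t$,
$$\nu_t(h_t^\Pi)\le\frac{\operatorname{rank}\Pi}{1-\gamma},\qquad\nu_t(f_t)\le\frac{4g\gamma}{1-\gamma}=O(n^{-1/2}).\tag{7}$$
Given an offset function $\alpha$ on $D_t'$, we estimate $f_t$ by
$$\hat f_t^{\,\Pi,\alpha}(x)=\alpha(x)+k_t^\Pi(x,X_t)\big(Y_t-b_t-\alpha(X_t)\big).$$

Consider a set of experts with a prior $P$, where expert $i$ recommends a distribution $\nu_{t,i}$ on $D_t'$. Exponential weights with rate $\lambda$ and *score* $Z_t:D'_t\to\mathbb R$ multiplies the weight of expert $i$ by $\exp(\lambda\nu_{t,i}(Z_t))$ after round $t$. Let $\tilde\nu_t$ be the average of the recommendations under the current normalized weights. It need not equal $\nu_t$.

**Lemma 6 (Exponential Weights).** *Let $\lambda=\tilde O(n^{-1/2})$ and $Z_t=\hat f_t^{\,\Pi_t,\alpha_t}+B_t$. Let $\mathcal T$ be an initial segment of the rounds in which the weights are updated. Assume that $\Pi_t$, $\alpha_t$, $B_t$, the recommendations and the event $\{t\in\mathcal T\}$ are determined before $X_t$ is drawn. Suppose that, uniformly over $t\in\mathcal T$ and $x\in D_t'$, we have $\theta_*\in C_t$, $|\alpha_t(x)|+|B_t(x)|=\tilde O(n^{-1/2})$, and*
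$$\big|f_t(x)-\alpha_t(x)-\langle\Pi_t(x-\bar x_t),\theta_*\rangle\big|=O(L^{-1}n^{-1/2}).\tag{8}$$
*Then, for every fixed set $G$ of experts with $P(G)>0$,*
$$\mathbf E\sum_{t\in\mathcal T}\inf_{i\in G}\nu_{t,i}(f_t+B_t)\le\frac1\lambda\ln\frac1{P(G)}+\mathbf E\sum_{t\in\mathcal T}\Big[\tilde\nu_t\Big(f_t+B_t+\frac\lambda2h_t^{\Pi_t}\Big)+O(n^{-1/2})\Big].$$

The proof is in Appendix A. In view of (7), we want a map $\Pi_t$ of small rank for which (8) can be met.

### 4.3 Dimension Reduction

The next lemma is a stable form of the classical inequality $\operatorname{rank}M\ge(\operatorname{tr}M)^2/\|M\|_F^2$. Write $d_0=d-\lceil d/s\rceil$.

**Lemma 7 (Dimension Reduction).** *Let $\mathcal P$ be a nonempty compact set of $s$-sparse vectors, and let $\omega_j=\max\{1/n,\ \max_{\theta\in\mathcal P}|\theta_j|\}$. There is a linear map $\Pi$ of rank at most $d_0$ such that, for all $x\in\mathbb R^d$,*
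$$\sum_{j=1}^d\omega_j\,|(x-\Pi x)_j|\le2d^2\max_{\theta\in\mathcal P}|\langle x,\theta\rangle|+\frac{3d^3\|x\|_2}n.$$

*Proof.* Let $J=\{j:\omega_j>1/n\}$ and $m=|J|$. If $m=0$, take $\Pi=0$. Otherwise, for each $j\in J$ choose $\theta^{(j)}\in\mathcal P\cup(-\mathcal P)$ with $\theta^{(j)}_j=\omega_j$. Define $M_{ji}=\theta^{(j)}_i/\omega_i$ for $i,j\in J$.

The matrix $M$ has unit diagonal, entries in $[-1,1]$, and at most $s$ nonzero entries per row. Its singular values $\sigma_1\ge\dots\ge\sigma_m$ therefore satisfy $\sum\sigma_i\ge\operatorname{tr}M=m$ and $\sum\sigma_i^2\le sm$. Let $k=\lceil m/s\rceil$. Since $(k-1)s\le m-1$,
$$\sum_{i<k}\sigma_i\le\sqrt{(k-1)sm}\le\sqrt{m(m-1)}\le m-\tfrac12.$$
Hence $\sigma_k\ge1/(2m)$.

Let $E$ project onto the top $k$ right singular vectors of $M$. Given $x$, put $y=(\omega_jx_j)_{j\in J}$. Define $(\Pi x)_j=(y-Ey)_j/\omega_j$ for $j\in J$, and $(\Pi x)_j=0$ otherwise. The rank of $\Pi$ is $m-\lceil m/s\rceil\le d_0$.

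The coordinates in $J$ contribute to the left-hand side of the claim
$$\|Ey\|_1\le\sqrt m\cdot2m\,\|My\|_2\le2d^2\|My\|_\infty\le2d^2\Big(\max_{\theta\in\mathcal P}|\langle x,\theta\rangle|+\frac{d\|x\|_2}n\Big).$$
The other coordinates contribute at most $d\|x\|_2/n$. $\square$

In a narrow round, let $\Pi_t$ and $\omega_{t,j}$ be given by Lemma 7 for $\mathcal P=\Theta\cap C_t$. If this set is empty, take $\Pi_t=0$. Otherwise, by Lemma 5, $|\langle x-\bar x_t,\theta\rangle|\le4g$ for all $x\in D_t'$ and $\theta\in\mathcal P$. Therefore
$$\sum_{j=1}^d\omega_{t,j}\,\big|\big((\mathrm{Id}-\Pi_t)(x-\bar x_t)\big)_j\big|=O(g)\qquad\text{for all }x\in D_t'.\tag{9}$$
So the part of the reward that $\Pi_t$ discards can be predicted from a rough multiplicative approximation of each coordinate of $\theta_*$. Describing such an approximation takes only $O(\ln\ln n)$ bits.

### 4.4 The Algorithm and Its Regret

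Let $\varepsilon=L^{-3}$. Let $\mathcal U$ be the set of vectors whose coordinates all belong to
$$\{0\}\cup\{\pm(1-\varepsilon)^j:\ j=0,1,\dots,\ \ (1-\varepsilon)^j\ge\varepsilon/(2n)\}.$$
Then $\ln|\mathcal U|=O(\ln L)$. Rounding the coordinates of $\theta_*$ towards zero gives $u_*\in\mathcal U$ with
$$|u_{*,j}|\le|\theta_{*,j}|,\qquad|\theta_{*,j}-u_{*,j}|\le\varepsilon\max\{|\theta_{*,j}|,1/n\}.\tag{10}$$

Let $\mathcal V$ be an $n^{-1/2}$-net of the $s$-sparse *unit* vectors, with $\ln|\mathcal V|\le\frac{s-1}2L+O(1)$. Expert $v\in\mathcal V$ recommends a maximizer $x_t(v)$ of $\langle\cdot,v\rangle$ on $D_t'$.

Each $u\in\mathcal U$ has its own *inner* exponential weights learner over $\mathcal V$, with rate $\lambda=\sqrt{(s-1)L/(nd_0)}$. An *outer* learner over $\mathcal U$, with rate $\lambda'=\sqrt{(\ln L)/n}$, combines them. All priors are uniform. Figure 1 gives the algorithm.

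> **for** $t=1,\dots,n$ **do**
>
> 1. Run screening with parameters (6). If the round is wide, go to the next round.
> 2. Let $\nu_{t,u}$ be the weighted recommendation of inner learner $u$. Let $\nu_t$ be the average of the $\nu_{t,u}$ under the outer weights.
> 3. Play $X_t\sim q_t$ and observe $Y_t$.
> 4. Update inner learner $u$ with score $\hat f_t^{\,\Pi_t,\alpha_{t,u}}$, where $\alpha_{t,u}(x)=\langle(\mathrm{Id}-\Pi_t)(x-\bar x_t),u\rangle$.
> 5. Update the outer learner with score $\hat f_t^{\,\mathrm{Id},0}+\frac\lambda2h_t^{\Pi_t}$.

Figure 1: Screening with two levels of exponential weights

*Proof of Theorem 2.* We may assume $\theta_*\ne0$. Let $\mathcal T$ consist of the narrow rounds before the first round with $\theta_*\notin C_t$. Choose $v_*\in\mathcal V$ within $n^{-1/2}$ of $\theta_*/\|\theta_*\|_2$. The action $x_t(v_*)$ is within $2n^{-1/2}$ of optimal on $D_t'$. By Lemma 5,
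$$\mathbf ER_n\le\mathbf E\sum_{t\in\mathcal T}f_t(x_t(v_*))+O(\sqrt n).$$

For $t\in\mathcal T$ we have $|\theta_{*,j}|\le\omega_{t,j}$. Hence (9) and (10) give $|\alpha_{t,u_*}|=O(g)$ and
$$\big|\langle(\mathrm{Id}-\Pi_t)(x-\bar x_t),\theta_*-u_*\rangle\big|=O(\varepsilon g)=O(L^{-1}n^{-1/2}).$$
This is condition (8) for inner learner $u_*$. Lemma 6 with $B_t=0$ yields
$$\mathbf E\sum_{t\in\mathcal T}f_t(x_t(v_*))\le\frac{\ln|\mathcal V|}\lambda+\mathbf E\sum_{t\in\mathcal T}\nu_{t,u_*}\Big(f_t+\frac\lambda2h_t^{\Pi_t}\Big)+O(\sqrt n).$$

For the outer learner, (8) holds trivially. Its bonus $B_t=\frac\lambda2h_t^{\Pi_t}$ is $\tilde O(n^{-1/2})$, because $h_t^{\Pi_t}\le(d+1)L^2$ by (11) in Appendix A. A second application of Lemma 6 bounds the last expectation by
$$\frac{\ln|\mathcal U|}{\lambda'}+\mathbf E\sum_{t\in\mathcal T}\nu_t\Big(f_t+\frac\lambda2h_t^{\Pi_t}+\frac{\lambda'}2h_t^{\mathrm{Id}}\Big)+O(\sqrt n).$$
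Combining these bounds with (7), we get
$$\mathbf ER_n\le\frac{(s-1)L}{2\lambda}+\frac{\lambda nd_0}{2(1-\gamma)}+O(\sqrt{n\ln L})=\sqrt{(s-1)d_0\,nL}+O(\sqrt{n\ln L}).\qquad\square$$

## 5 Application to Oblivious Decision Sets

The decision sets are *oblivious* if the sequence $D_1,\dots,D_n$ is fixed before play begins. It may depend on $\theta_*$, and the learner still sees $D_t$ only in round $t$. The tools of Section 4 show that no such sequence can reproduce the dependence on $d$ in Theorem 1.

**Theorem 8 (Oblivious Decision Sets).** *Suppose the noise variables are i.i.d. and $1$-sub-Gaussian. There is an algorithm such that, for every $\theta_*\in\Theta$ and all oblivious decision sets, as $n\to\infty$,*
$$\mathbf ER_n\le s\sqrt{n\ln n}+O\big(\sqrt n\,(\ln n)^{3/8}\ln\ln n\big).$$

The proof is in Appendix B. The algorithm cuts time into $O((\ln n)^{7/8})$ epochs, commits to one support in each, and selects the supports with a finite-armed bandit algorithm. Obliviousness ensures that every candidate support would face the same decision sets in a given epoch.

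Comparing with Theorem 1, adaptivity increases the minimax regret, asymptotically in $n$, by a factor of at least $\frac12\sqrt{\lfloor d/s\rfloor}$.

## 6 Conclusion

For fixed $d$ and $s$, adaptive decision sets and Gaussian noise, we have found the leading term of the minimax regret of sparse linear bandits. The constant is exact when $s$ divides $d$ or $d-1$, and is determined within ten percent otherwise. The bound obtained from the online-to-confidence-set conversion can thus be lowered to order $\sqrt{dsn\ln n}$ and no further. For oblivious decision sets, the leading coefficient is bounded independently of $d$.

We have not found the exact constant for the other values of $d$, or for oblivious decision sets. The error terms in Theorems 2 and 8 depend on $d$ and become negligible only at very long horizons. The algorithms are not computationally efficient.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

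Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. In *AISTATS*, 2012.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3:397–422, 2002.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

S. Bubeck, N. Cesa-Bianchi, and S. M. Kakade. Towards minimax policies for online linear optimization with bandit feedback. In *COLT*, 2012.

W. C. Cheung, D. Simchi-Levi, and R. Zhu. Learning to optimize under non-stationarity. In *AISTATS*, 2019.

D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. In *NeurIPS*, 2020.

S. Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. In *COLT*, 2011.

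H. Hu and D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.

S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. In *NeurIPS*, 2024.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In *COLT*, 2023.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. In *COLT*, 2019.

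J. Zimmert and T. Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. In *COLT*, 2022.

## A Proofs of Lemmas 5 and 6

We use two results of Abbasi-Yadkori et al. (2011, Theorems 1–2 and Lemma 11). First, with probability at least $1-\delta$, for all $t$,
$$\|\hat\theta_t-\theta_*\|_{V_t}\le\|\theta_*-\theta_0\|_{V_0}+\sqrt{\ln(\det V_t/\det V_0)+2\ln(1/\delta)}.$$
Second, summing over the rounds that enter $V_t$,
$$\sum_j\min\big\{1,\|X_j\|^2_{V_j^{-1}}\big\}\le2\ln(\det V_t/\det V_0).$$
They apply to the wide rounds because each round is labeled before its noise is drawn.

*Proof of Lemma 5.* The assumptions give $\ln(\det V_t/\det V_0)\le d\ln(1+e^\ell)\le d(\ell+1)$. This proves part 1.

For part 2, let $\theta\in C_t$. A maximizer $x$ of $\langle\cdot,\theta\rangle$ on $D_t$ satisfies $\langle x,\hat\theta_t\rangle+w_t(x)\ge\langle x,\theta\rangle\ge b_t$, so it lies in $D_t'$. For any $x\in D_t'$, both $b_t$ and $\langle x,\theta\rangle$ are within $w_t(x)$ of $\langle x,\hat\theta_t\rangle$.

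For part 3, part 2 shows that a wide round with $\theta_*\in C_t$ has regret at most $4w_t(X_t)\le4w_t(X_t)^2/g$. Its regret is also at most $2$. It is therefore at most $(2+4\beta/g)\min\{1,\|X_t\|^2_{V_t^{-1}}\}$, and summing gives the claim. $\square$

*Proof of Lemma 6.* Fix $t\in\mathcal T$ and $x\in D_t'$, and let $\mathbf E_t$ denote expectation given everything before $X_t$ is drawn. Abbreviate $k=k_t^{\Pi_t}(x,X_t)$ and $h=h_t^{\Pi_t}(x)$.

Since $q_t\ge\gamma\pi_t$, every vector $y$ satisfies $\langle\Pi_t(x-\bar x_t),y\rangle^2\le(d+1)L^2\,y^\top Qy$. Hence $\Pi_t(x-\bar x_t)$ lies in the range of $Q$, and
$$h\le(d+1)L^2,\qquad|k|\le(d+1)L^2.\tag{11}$$
The definition of $k$ now gives
$$\mathbf E_tk=0,\qquad\mathbf E_tk^2=h,\qquad\mathbf E_t\big[k\,\Pi_t(X_t-\bar x_t)\big]=\Pi_t(x-\bar x_t).$$

Write $Z_t(x)=A+k\eta_t$, where
$$A=\alpha_t(x)+B_t(x)+k\big(\langle X_t,\theta_*\rangle-b_t-\alpha_t(X_t)\big).$$
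By (11) and Lemma 5, $|A|=\tilde O(n^{-1/2})$. Let $\Delta(x)$ be the expression inside the absolute value in (8). The three identities give
$$\mathbf E_tZ_t(x)=\mathbf E_tA=f_t(x)+B_t(x)-\Delta(x)+\mathbf E_t[k\Delta(X_t)].$$
By Cauchy–Schwarz, the last term is at most $\sqrt h\,\sup|\Delta|$ in absolute value. Thus
$$\mathbf E_tZ_t(x)=f_t(x)+B_t(x)+O(n^{-1/2}).\tag{12}$$

By sub-Gaussianity, $\mathbf E_t[e^{\lambda Z_t(x)}\mid X_t]\le\exp(\lambda A+\lambda^2k^2/2)$. The exponent has magnitude $\lambda\cdot\tilde O(n^{-1/2})$. Using $e^y\le1+y+y^2$ for $y\le1$, we obtain
$$\frac{\mathbf E_te^{\lambda Z_t(x)}-1}\lambda\le f_t(x)+B_t(x)+\frac\lambda2h+O(n^{-1/2}).\tag{13}$$

Finally, let $W=\int\exp\big(\lambda\sum_{t\in\mathcal T}\nu_{t,i}(Z_t)\big)P(di)$. Let $\nu_{t,G}$ be the average of $\nu_{t,i}$ under $P(\cdot\mid G)$. Then
$$\ln P(G)+\lambda\sum_{t\in\mathcal T}\nu_{t,G}(Z_t)\ \le\ \ln W\ \le\ \sum_{t\in\mathcal T}\big(\tilde\nu_t(e^{\lambda Z_t})-1\big).$$
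The first inequality is Jensen's. For the second, write $W$ as a product of one-step ratios, and apply Jensen's inequality and $\ln y\le y-1$ to each. Take expectations, using (12) on the left and (13) on the right, and divide by $\lambda$. $\square$

## B Proof of Theorem 8

**Epochs.** Run screening with parameters (6). The symbols $V_t,\hat\theta_t,\beta,g$ and $D_t'$ refer to this first screening. Put $M=L^{7/8}$ and group the narrow rounds into consecutive epochs.

Let $V^{(i)}$ and $\hat\theta^{(i)}$ be the matrix and the estimate in the first round of epoch $i$. A later narrow round $t$ joins the current epoch $i$ if that epoch has fewer than $\lceil n/M\rceil$ rounds and $\det V_t\le e^{L/M}\det V^{(i)}$. Otherwise it starts a new epoch. Since $\ln\det V_t\le d(L+1)$, there are at most $1+(2d+1)M=O(M)$ epochs.

**A second screening.** Within epoch $i$, apply a fresh screening procedure to the sets $D_t'$, with parameters
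$$\theta_0=\hat\theta^{(i)},\quad V_0=V^{(i)}/\beta,\quad\ell=L/M+4\ln L,\quad\delta=L^{-3},$$
and threshold $g'=L^{3/4}/\sqrt n$.

We check the assumptions of Lemma 5. If the first screening's ellipsoid contains $\theta_*$ at the start of the epoch, then $\|\theta_*-\theta_0\|_{V_0}\le1$. During the epoch $V^{(i)}\preceq V_t$, so the determinant condition gives $V_t\preceq e^{L/M}V^{(i)}$. Hence every $x\in D_t'$ satisfies $\|x\|^2_{V_0^{-1}}\le e^{L/M}g^2=e^\ell/n$.

For this screening, both $\ell$ and the squared radius are $O(L^{1/8})$. If no screening fails, the wide rounds of all the second screenings therefore cost
$$O(ML^{1/4}/g')=O(\sqrt n\,L^{3/8}).$$
The probability that the first screening succeeds while some second screening fails is $O(ML^{-3})$. On that event the narrow rounds of the first screening cost at most $4gn$. Failures thus add $O(\sqrt n)$ to the expected regret.

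Call a round *active* if both screenings label it narrow. Let $D_t''$ and $b_t'$ be the set and the baseline produced by the second screening. Since $g'\le g$, Section 4.2 applies to active rounds, with $D_t''$ and $b_t'$ in place of $D_t'$ and $b_t$.

**Conditioning.** We may generate the noise from two independent i.i.d. sequences, one for active rounds and one for all other rounds. The decision sets are oblivious, and neither screening uses data from active rounds. So the second sequence alone determines the screenings, the epochs, the active rounds, and all $D_t''$ and $b_t'$. Condition on this sequence, and assume that no screening fails. It remains to bound the regret of the active rounds.

**A learner for each support.** For an epoch $i$ and a set $S$ of $s$ coordinates, define a learner as follows. Its experts are the vectors $\theta$ supported on $S$, and expert $\theta$ recommends a maximizer of $\langle\cdot,\theta\rangle$ on $D_t''$. Its prior is uniform on
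$$\big\{\theta\in\mathbb R^S:\|\theta-\hat\theta^{(i)}\|_{V^{(i)}}\le2\sqrt\beta\big\},$$
or is a point mass at zero if this set has zero $s$-dimensional volume. The learner uses rate $\lambda=\sqrt{L/n}$ and score $\hat f_t^{\,\Pi_S,0}$, where $\Pi_S$ is the coordinate projection onto $S$. It plays from $q_t$, with $\nu_t$ equal to its own weighted recommendation.

Fix a set $S_*$ of $s$ coordinates containing the support of $\theta_*$. Let $\bar V^{(i)}$ be the first screening's matrix in the last round of epoch $i$, and let
$$G_i=\big\{\theta\in\mathbb R^{S_*}:\|\theta-\theta_*\|_{\bar V^{(i)}}\le L^{-2}\sqrt\beta\big\}.$$
For $\theta\in G_i$, an active round $t$ of epoch $i$ and $x\in D_t''$, we have $|\langle x,\theta-\theta_*\rangle|\le L^{-2}g=n^{-1/2}$. So every expert in $G_i$ has regret at most $2n^{-1/2}$ per round.

The support of the prior contains $G_i$, and it lies within $V^{(i)}$-distance $3\sqrt\beta$ of $\theta_*$. Comparing volumes in $\mathbb R^{S_*}$ gives
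$$\ln\frac1{P(G_i)}\le s\ln(3L^2)+\frac12\ln\frac{\det\bar V^{(i)}_{S_*}}{\det V^{(i)}_{S_*}},$$
where the subscript denotes the principal submatrix. Since $\bar V^{(i)}\preceq V^{(i+1)}$, these bounds sum over the epochs to at most $\frac s2\ln(1+n)+O(M\ln L)$.

Condition (8) holds with zero error for $S_*$. By Lemma 6 and (7), using $S_*$ in every epoch would give expected regret at most
$$\frac{\frac s2\ln(1+n)+O(M\ln L)}\lambda+\frac{\lambda ns}{2(1-\gamma)}+O(\sqrt n)=s\sqrt{nL}+O\big(\sqrt n\,L^{3/8}\ln L\big).\tag{14}$$

**Choosing the support.** Let $F_i(S)=\sum_t(Y_t-b_t')$ be the payoff obtained by using $S$ in epoch $i$, where the sum is over the active rounds of the epoch. Each learner starts afresh, so the whole table $(F_i(S))$ may be generated in advance. Moreover, $\mathbf EF_i(S)$ equals a quantity independent of $S$ minus the expected regret of $S$ in these rounds.

Put $\Gamma=2g'\lceil n/M\rceil$. By Lemma 5, $F_i(S)$ is the sum of a term of magnitude at most $\Gamma$ and a noise term with second moment at most $\lceil n/M\rceil$. Clipping $F_i(S)$ to $[-2\Gamma,2\Gamma]$ therefore changes its expectation by at most $\lceil n/M\rceil/\Gamma=1/(2g')$.

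We choose the support of each epoch by running Exp3 on the clipped payoffs. With $A$ arms, at most $T$ rounds and payoffs in $[0,1]$ fixed in advance, Exp3 has expected regret at most $3\sqrt{TA\ln A}$ (Auer et al., 2002, Corollary 3.2). Here $A=\binom ds$ and $T=O(M)$. The expected regret of the active rounds thus exceeds (14) by at most
$$O\big(\Gamma\sqrt M+M/g'\big)=O\big(\sqrt n\,L^{5/16}\big).$$
Adding the costs of the two screenings completes the proof. $\square$
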